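# Optimal Centroids for Bootstrap: Exact Error, a Shell Transition, and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrap represents uncertainty by a cloud of refitted models, each of which must be stored and evaluated. Centroid approximation replaces the cloud by $m$ points optimized in Wasserstein distance. We determine what this optimization achieves in a well-specified model with $d$ parameters, where the large-sample problem is the quantization of $\mathcal N(0,I_d)$. As $m,d\to\infty$ at arbitrary relative rates, we find the optimal error to a precision worth a factor $1+o(1)$ in $m$. Suitably rescaled i.i.d. draws attain it. The optimal centroids have a phase transition at $m=3^{d/2}$: below it almost all of them approach one sphere, and above it their radii have a Gaussian spread. We also identify their limit law in every direction, which gives the exact limiting coverage of centroid confidence intervals. As a by-product, Zador's random-coding bound on the quantization constant is sharp to relative order $o(1/d)$.

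## 1 Introduction

The bootstrap gives uncertainty estimates for a wide range of estimators, but deploying it means keeping many fitted models, called particles. Ye and Liu (2022) proposed to optimize a limited number of particles jointly. For fixed particle number $m$ and dimension $d$, they showed that their objective approximates the Wasserstein distance to the ideal bootstrap distribution. This identifies the objective but leaves its solution unknown. We ask:

*How much can optimized particles gain over independent ones, and what uncertainty do they report?*

For a well-specified likelihood, this is the classical problem of quantizing a standard Gaussian with $m$ points. Rate-distortion theory gives the leading term of the error. That term is too coarse for our question, because doubling $m$ changes the error by a relative amount of order only $1/d$. The classical volume lower bound and the random-coding upper bound disagree at exactly this order.

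We close this gap and obtain three results.

- **Exact error.** One formula gives the optimum for all large $m$ and $d$. For every $\lambda>1$, about $\lambda m$ rescaled i.i.d. draws eventually beat the best $m$ centroids (Theorem 1).
- **Shape.** The radii of optimal centroids have a phase transition at $m=3^{d/2}$, and every projection of fixed dimension is asymptotically Gaussian (Theorem 2).
- **Coverage.** Centroid intervals are too short by the factor $\sqrt{1-m^{-2/d}}$, for every linear contrast (Theorem 3).

The lower bound rests on the fact that small spherical caps in high dimension cannot cover a sphere better than independently placed caps. This reduces an arbitrary arrangement of centroids to the distribution of their radii, over which we can optimize exactly.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\phi_\nu$ for the density of $\mathcal N(0,\nu I)$ in the dimension of its argument. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Euler's constant is $\gamma$. The symbol $\Rightarrow$ denotes convergence in distribution, and $C$ is a constant that may change between lines.

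## 2 Background

Given i.i.d. data $x_1,\dots,x_n$, let $\hat\theta$ minimize $\mathcal L(\theta)=n^{-1}\sum_i\ell(x_i,\theta)$ over $\Theta\subset\mathbb R^d$. For multinomial resampling weights $w$, let $\hat\theta_w$ minimize $\mathcal L_w(\theta)=n^{-1}\sum_iw_i\ell(x_i,\theta)$. Centroid approximation solves

$$\min_{\theta_1,\dots,\theta_m}\ \mathbb E_w\min_j\mathcal L_w(\theta_j),\tag{1}$$

and weights each centroid by the probability that it attains the inner minimum.

Let $H$ be the population Hessian. In a well-specified model, the coordinates $a=\sqrt nH^{1/2}(\theta-\hat\theta)$ turn the bootstrap distribution into $X\sim\mathcal N(0,I_d)$ as $n\to\infty$. Problem (1) then becomes (Proposition 1)

$$J_{m,d}=\min_aJ(a),\qquad J(a)=\mathbb E\min_{j\le m}|X-a_j|^2.$$

We call $a=(a_1,\dots,a_m)$ a codebook and write $j^*$ for the index of the point nearest to $X$. With weights $p_j=\mathbb P(j^*=j)$, the error $J(a)$ is the squared Wasserstein distance between $\sum_jp_j\delta_{a_j}$ and $\mathcal N(0,I_d)$.

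## 3 Method

Set

$$\Delta=m^{-2/d},\qquad r=\sqrt{d(1-\Delta)},\qquad v=\max\Big\{\Delta,\ \frac{1-\Delta}2\Big\}.$$

The following picture motivates our construction. A point $X$ is best served by a centroid of radius $\sqrt{1-\Delta}\,|X|$. This preferred radius fluctuates around $r$ with variance about $(1-\Delta)/2$. A centroid tolerates a mismatch in radius according to a Gaussian kernel of variance $\Delta$. The radii should therefore have variance $(1-\Delta)/2-\Delta$ when this is positive, and should coincide otherwise.

> **Algorithm 1 (rescaled i.i.d. particles).** Fix $\varepsilon\in(0,1]$. Independently for $j=1,\dots,m$:
>
> 1. Draw $G\sim\mathcal N(0,I_d)$, the limit of a standardized bootstrap draw.
> 2. With probability $\varepsilon$ set $\eta=1$. Otherwise set $\eta=\sqrt{(1-3\Delta)_+/(1-\Delta)}$.
> 3. Set $a_j=r\,(|G|/\sqrt d)^{\eta}\,G/|G|$.
>
> Give the particles their nearest-neighbour weights $p_j$.

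**Connection to Shannon's random code.** The choice $\varepsilon=1$ gives $a_j=\sqrt{1-\Delta}\,G$, the Gaussian codebook of rate-distortion theory. We keep a small fraction of such particles to control the tails.

**Comparing with joint optimization.** The particle locations in Algorithm 1 do not interact. Only the weights depend on the whole codebook.

## 4 Theory

All limits in this section are taken as $\min(m,d)\to\infty$, with no relation imposed between $m$ and $d$. Define

$$F(\nu)=\Delta\Big[d+\log(2\pi\nu r^2)+\frac{1-\Delta}{2\nu}-2\gamma\Big].$$

The value $v$ minimizes $F$ over $\nu\ge\Delta$.

**Theorem 1 (exact error).** *We have $J_{m,d}=F(v)+o(\Delta)$. Explicitly,*

$$m^{2/d}J_{m,d}=d+\log(\pi d)-2\gamma+o(1)+\begin{cases}1+2\log(1-\Delta),&m\ge3^{d/2},\\[2pt] \dfrac{1-\Delta}{2\Delta}+\log\big(2\Delta(1-\Delta)\big),&m\le3^{d/2}.\end{cases}$$

*For fixed $\varepsilon<1$, Algorithm 1 has expected error at most $F(v)+2\Delta\log\frac1{1-\varepsilon}+o(\Delta)$. For $\varepsilon=1$, its expected error is $F(\frac{1+\Delta}2)+o(\Delta)$.*

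Multiplying $m$ by a fixed $\lambda$ changes these expressions by $-2\Delta\log\lambda+o(\Delta)$. Theorem 1 therefore measures the value of optimization in particles.

**Corollary 1.** *Fix $\lambda>1$ and $0<\varepsilon<1-1/\lambda$. For all large $m$ and $d$, Algorithm 1 with $\lceil\lambda m\rceil$ particles has expected error below $J_{m,d}$. With $\varepsilon=1$, the same holds for $\lambda=1.14$.*

For the last claim, put $y=(1-\Delta)/(2\Delta)$. The quantity $[F(\frac{1+\Delta}2)-F(v)]/\Delta$ equals $\log(1+y)-y^2/(1+y)$ for $y\le1$, and $\log(1+1/y)-1/(1+y)$ for $y\ge1$. Its maximum, at $y=(\sqrt5-1)/2$, is below $0.246<2\log1.14$.

The precision of Theorem 1 also lets us describe all codebooks that attain it.

**Definition 1.** A sequence of codebooks is *efficient* if $J(a)\le J_{m,d}+o(\Delta)$. In particular, optimal codebooks are efficient.

**Theorem 2 (shape).** *Take an efficient sequence with $\Delta\to\Delta_0\in[0,1]$. Fix $k$, and let $\Pi$ be any sequence of $k\times d$ matrices with orthonormal rows. Then:*

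1. *$|a_{j^*}|-r\Rightarrow\mathcal N\big(0,(1-3\Delta_0)_+/2\big)$.*
2. *$\Pi a_{j^*}\Rightarrow\mathcal N\big(0,(1-\Delta_0)I_k\big)$.*
3. *The law of $\big(j^*,\ \Pi(X-a_{j^*})/\sqrt\Delta\big)$ is within $o(1)$ of $\mathrm{Unif}\{1,\dots,m\}\otimes\mathcal N(0,I_k)$ in total variation.*

For $m\le3^{d/2}$, all but a vanishing fraction of the centroids thus lie within distance $o(1)$ of one sphere, although the target occupies a shell of constant width. Shannon's Gaussian codebook has radial variance $(1-\Delta_0)/2$, which is too large for every $0<\Delta_0<1$. Its linear projections are correct. The matrix $\Pi$ may depend on the codebook, so there are no exceptional directions.

**Remark 1.** The vanishing fraction cannot always be removed. If $0<\Delta_0<e^{3/4}/4\approx0.529$, there is $\lambda<1$ such that optimal codebooks eventually contain a point of norm below $\lambda r$ (Appendix A.5).

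**Asymptotics when $m$ grows first.** Zador's theorem states that, for a density $f$ on $\mathbb R^d$ with a finite moment of order greater than two, the optimal squared error is asymptotic to $Q_d\|f\|_{d/(d+2)}m^{-2/d}$. The constant $Q_d$ does not depend on $f$ (Graf and Luschgy, 2000, Theorem 6.2). For the standard Gaussian,

$$\|f\|_{d/(d+2)}=2\pi(1+2/d)^{(d+2)/2}=2\pi e\,\big(1+1/d+O(d^{-2})\big).$$

Since Theorem 1 is uniform in $m$, we obtain a result that applies to every such density.

**Corollary 2.** *$2\pi e\,Q_d=d+\log(\pi d)-2\gamma+o(1)$.*

Zador's (1982) lower and upper bounds place the constant term between $-2$ and $-2\gamma$. His upper bound is the correct one.

## 5 Bootstrap Confidence Intervals

**Assumption 1 (regular, well-specified model).** The set $\Theta$ is compact and convex. The population loss has a unique minimizer $\theta_0$, which is interior. The loss and its first three derivatives in $\theta$ are uniformly bounded. The Hessian $H$ at $\theta_0$ is positive definite and equals $\mathrm{Cov}(\nabla\ell(x,\theta_0))$.

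The last condition is the information identity of a correctly specified likelihood.

**Proposition 1.** *Fix $m,d$, and let $(\theta_j^*)$ minimize (1). Under Assumption 1, almost surely every subsequence in $n$ has a further subsequence along which $\big(\sqrt nH^{1/2}(\theta_j^*-\hat\theta)\big)_j$ converges to an optimal codebook and the centroid weights converge to its weights $p_j$.*

**Theorem 3 (coverage).** *For each $d$, take a model satisfying Assumption 1 and any contrast $e\ne0$. Form the percentile or pivotal interval of nominal level $\alpha\in(0,1)$ for $\langle e,\theta_0\rangle$ from the weighted minimizers of (1). Let first $n\to\infty$, taking upper or lower limits, and then $m,d\to\infty$ with $\Delta\to\Delta_0$. The coverage converges to*

$$2\Phi\Big(\sqrt{1-\Delta_0}\;\Phi^{-1}\big(\tfrac{1+\alpha}2\big)\Big)-1.$$

*If $\Delta_0<1$, dilating the centroids about $\hat\theta$ by $(1-\Delta)^{-1/2}$ restores the limit $\alpha$.*

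A nominal 95% interval has limiting coverage about 91% for $m=2^d$ and about 59% for $m\approx1.1^d$. The limit is zero whenever $\log m=o(d)$.

## 6 Related Work

**Centroid approximation.** Objective (1) and its link to Wasserstein distance are due to Ye and Liu (2022), who raise the question of growing $m$. Exact multivariate Gaussian optima are scarce. Gou and Long (2026) settle the case of three points.

**Gaussian source coding.** Spherical random codebooks go back to Sakrison (1968) and Wyner (1968). A logarithmic correction to the rate-distortion limit appears in Wyner's upper bound and, for discrete sources, in Zhang, Yang and Wei (1997). Gong and Wang (2015) and Elkayam and Feder (2020) give finite-length bounds. Conway and Sloane (1985) conjectured an improvement of Zador's lower bound. To our knowledge, the constant term in Theorem 1 was not known at any positive rate.

**Random quantizers.** The closest work to Algorithm 1 is that of Pronzato and Zhigljavsky (2026a,b). They optimize i.i.d. codebooks for spherically symmetric targets and compare spherical with Gaussian proposals. Our lower bound and Theorem 2 apply to arbitrary codebooks. The mechanism by which a reproduction law becomes discrete when deconvolution is impossible is familiar from Rose (1994).

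**Structure of good codes.** Zamir and Feder (1996) prove whiteness and normalized Gaussianity of the error for optimal lattices. Weissman and Ordentlich (2005) describe good codes after averaging over coordinates. Theorem 2 needs neither a lattice structure nor averaging.

**Covering and Gaussian inequalities.** Partial coverings were studied by Erdős, Few and Rogers (1964). The idea of using Šidák's (1967) inequality to show optimality of random cap coverings comes from Hoehner and Kur (2025). Lemma 2 adds a localization step, which handles arbitrarily small caps. Lemma 1 is a one-sided Šidák inequality in the line of Szarek and Werner (1999) and Nakamura and Tsuji (2025). It also follows from the argument of Mulgund (2026), whose tilted comparison function we use in a short direct proof.

## 7 Conclusion

When dimension and particle number are both large, joint optimization saves a vanishing fraction of the particles needed by rescaled independent sampling. Wasserstein-optimal centroids also understate uncertainty, by an explicit factor. Our bootstrap results concern global minimizers in well-specified models, with the sample size sent to infinity first. The error terms carry no explicit rates, so they do not quantify the gain for very small $m$ or $d$. Anisotropic targets are not covered, except through Corollary 2.

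## Appendix A: Proof

### A.1 Two covering inequalities

**Lemma 1.** *For each $\kappa>0$ there is $A$ such that, in every dimension, for finitely many unit vectors $u_i$, thresholds $z_i\ge A$, and standard Gaussian $G$,*

$$\mathbb P(\langle G,u_i\rangle\le z_i\text{ for all }i)\ge\exp\Big(-(1+\kappa)\sum_i\bar\Phi(z_i)\Big).$$

*Proof.* Since $-\log\Phi(z-z^{-2})\sim\bar\Phi(z)$ as $z\to\infty$, it suffices to prove the lower bound $\prod_i\Phi(z_i-z_i^{-2})$. We induct on the number of constraints.

Let $P$ be the polyhedron and $\mu=\mathbb E[G;G\in P]$. The divergence theorem gives $\mu=-\sum_i\alpha_iu_i$ with $\alpha_i\ge0$, not all zero. Then $\sum_i\alpha_i\langle\mu,u_i\rangle=-|\mu|^2$, so some $i$ has $\langle\mu,u_i\rangle\le0$. Put $z=z_i$ and $\beta=z^{-2}$, and let $P'$ be the polyhedron without constraint $i$.

By Prékopa's theorem, $f(t)=\mathbb P(G\in P'\mid\langle G,u_i\rangle=t)$ is log-concave. Choose $L>0$ with $\int_{-\infty}^z(f(t)-Le^{\beta t})\phi_1(t)\,dt=0$. The set $\{t:f(t)>Le^{\beta t}\}$ is an interval.

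Suppose that it contains a point above $z$. Then there is a finite $t_1\le z$ such that $(t-t_1)(f(t)-Le^{\beta t})\ge0$ for all $t<z$. Integrating gives

$$\langle\mu,u_i\rangle=\int_{-\infty}^ztf\phi_1\ge L\int_{-\infty}^zte^{\beta t}\phi_1=Le^{\beta^2/2}\big(\beta\Phi(z-\beta)-\phi_1(z-\beta)\big).$$

The right side is positive for large $A$, a contradiction. Hence $f(t)\le Le^{\beta t}$ for $t>z$, and

$$\mathbb P(G\in P')\le Le^{\beta^2/2}=\mathbb P(G\in P)/\Phi(z-\beta).$$

This completes the induction. ∎

For $0<c<1$, put $s=\sqrt{1-c^2}$. The cap $\{\omega\in S^{N-1}:\langle\omega,u\rangle\ge c\}$ has normalized measure $\sigma(c)=k_N\int_c^1(1-t^2)^{(N-3)/2}dt$, where $k_N\sim\sqrt{N/2\pi}$. Integration by parts gives

$$\Big(1+\frac{s^2}{(N-1)c^2}\Big)^{-1}\frac{k_Ns^{N-1}}{(N-1)c}\le\sigma(c)\le\frac{k_Ns^{N-1}}{(N-1)c}.\tag{2}$$

The integral of $\langle\omega,u\rangle$ over the cap is $k_Ns^{N-1}/(N-1)$. So its conditional mean on the cap is at most $c+s^2/((N-1)c)$.

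**Lemma 2.** *Let $N\to\infty$ and $N\tau^2\to\infty$. Uniformly over finite families of caps in $S^{N-1}$ with $\tau\le c_i/s_i\le2\tau$, the uncovered set has measure at least $e^{-\Lambda}-o(1)$, where $\Lambda=\sum_i\sigma(c_i)$.*

*Proof.* We may assume that $\Lambda$ is bounded. Fix a large $B$ and put $\epsilon=B/(N\tau)$, so that $N\epsilon^2\to0$. Draw $\omega_0$ uniformly and a standard Gaussian $G$ in $\omega_0^\perp$. Set

$$R=\sqrt{1+\epsilon^2|G|^2},\qquad\omega=(\omega_0+\epsilon G)/R.$$

By rotation invariance, $\omega$ is uniform and independent of $R$. Moreover $\omega_0=(\omega+\epsilon G')/R$, where, given $\omega$, the vector $G'$ is standard Gaussian in $\omega^\perp$.

Let $R_\pm^2=1+\epsilon^2(N\pm N^{3/4})$. The event $E=\{R_-\le R\le R_+\}$ has probability $1-o(1)$ and is independent of $\omega_0$. Denote the caps by $\mathcal C_i$ and their centers by $u_i$. Put $H_i=\{\langle\omega_0+\epsilon G,u_i\rangle\ge c_iR_-\}$. On $E$, the event $\omega\in\mathcal C_i$ implies $H_i$, and $H_i$ implies $\langle\omega,u_i\rangle\ge c_iR_-/R_+$.

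Given $\omega_0$, the event $H_i$ is a half-space for $G$ with standardized threshold

$$z_i=\frac{c_iR_--\langle\omega_0,u_i\rangle}{\epsilon\sqrt{1-\langle\omega_0,u_i\rangle^2}}.$$

Call $i$ *good* if $B/2\le z_i\le3B$, and *bad* otherwise.

*Bad caps.* Condition on $\omega\in\mathcal C_i$, drop the index, and put $\beta=N\epsilon c/s\in[B,2B]$. The conditional mean bound lets us write $\langle\omega,u\rangle=c+\epsilon sV/\beta$ with $V\ge0$ and $\mathbb EV\le2$. Also $\langle G',u\rangle=s\xi$ with $\mathbb E\xi^2\le1$. Thus

$$\langle\omega_0,u\rangle=\big(c+\epsilon s(V/\beta+\xi)\big)/R.$$

On $E$ we have $R_--1/R\sim N\epsilon^2$, and $cN\epsilon^2=\epsilon s\beta$. So the numerator of $z_i$ is $\epsilon s(\beta-V/\beta-\xi+o_p(1))$.

Next, $\langle\omega_0,u\rangle=c+O_p(\epsilon s)$ and $c\epsilon s=\beta s^2/N$. So the denominator is $\epsilon s(1+o_p(1))$. Markov's inequality gives $\mathbb P(i\text{ bad}\mid\omega\in\mathcal C_i)\le C/B^2+o(1)$, uniformly in $i$.

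*Good caps.* For good $i$ we have $\bar\Phi(z_i)\ge\bar\Phi(3B)$, and hence $\bar\Phi(z_i)\le(1+o(1))\mathbb P(H_i\cap E\mid\omega_0)$. Replacing $c_i$ by $c_iR_-/R_+$ multiplies $s_i^2$ by $1+O(B^2N^{-5/4})$. By (2),

$$\mathbb E\sum_{i\text{ good}}\bar\Phi(z_i)\le(1+o(1))\sum_i\sigma(c_iR_-/R_+)=(1+o(1))\Lambda.$$

Apply Lemma 1 given $\omega_0$, and then Jensen's inequality. The uncovered measure is at least

$$e^{-(1+\kappa_B)\Lambda}-C\Lambda/B^2-o(1),$$

where $\kappa_B\to0$ as $B\to\infty$. Let $B\to\infty$. ∎

### A.2 Codebooks as families of caps

It suffices to work along sequences with $\Delta\to\Delta_0$. Note that $r\to\infty$, $r^2\le d$ and $1/3\le v\le1$. For a point $a$, define

$$T_a(x)=\frac d2\log\frac{|x-a|^2}{\Delta|x|^2}-\log r,\qquad\delta_t=\Delta(re^t)^{2/d}.$$

Then $T_a(x)\le t$ means $|x-a|^2\le\delta_t|x|^2$, and $m\delta_t^{d/2}=re^t$. For a codebook, put $T=\min_jT_{a_j}(X)$, so that

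$$\min_j|X-a_j|^2=\Delta|X|^2e^{2(\log r+T)/d}.\tag{3}$$

For $0<\delta<1$, the set $\{x:|x|=\rho,\ |x-a|^2\le\delta\rho^2\}$ is a cap with

$$c=\sqrt{1-\delta}\cosh y,\qquad s^2=\delta\Big(1-\frac{1-\delta}\delta\sinh^2y\Big),\qquad y=\log\frac{\rho\sqrt{1-\delta}}{|a|}.\tag{4}$$

It has measure zero if $c\ge1$ or $a=0$.

Fix $k\ge0$, put $N=d-k$, and rotate so that $x=(x',x'')$ with $x'=\Pi x$. Define

$$z(x)=\Big(x',\ r\log\frac{|x''|}{\sqrt d}\Big),\qquad b(a)=\Big(a',\ r\log\frac{|a''|}r\Big),\qquad Z=z(X).$$

For vectors in $\mathbb R^{k+1}$, a double prime denotes the last coordinate. If $a''=0$, we regard $b(a)$ as infinite and set $\phi_\Delta(z-b(a))=0$.

The variable $U=\log(|X|/\sqrt d)$ has density

$$(1+o(1))\sqrt{d/\pi}\;e^{-dI(u)},\qquad I(u)=(e^{2u}-1)/2-u.\tag{5}$$

Here $I$ is convex and $I(u)=u^2+O(u^3)$ near zero. Hence the density of $\sqrt d\,U$ converges uniformly to $\phi_{1/2}$ and has uniformly exponential tails. The same holds for $Z''/\sqrt{1-\Delta}$. Let

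$$B_K=\{z:|z'|\le K,\ |z''|\le K\sqrt{1-\Delta}\}.$$

Then $\mathbb P(Z\notin B_K)$ is uniformly small for large $K$.

**Lemma 3.** *Fix $K$, and let $z\in B_K$ and $|t|\le K$. Put $h=(z-b(a))/\sqrt\Delta$. Given $Z=z$, the event $T_a(X)\le t$ is a cap for the uniform direction $X''/|X''|$. Its measure $\sigma_a$ satisfies, uniformly in $a,z,t$,*

$$m\sigma_a\le C\Delta^{-(k+1)/2}e^{-|h|},\qquad m\sigma_a=e^t\,\frac{\phi_\Delta(z-b(a))}{\phi_1(z')}+o(1)\Delta^{-(k+1)/2}e^{-|h|/2}.$$

*For bounded $h$, we also have $c/s\sim\sqrt{(1-\Delta)/\Delta}$.*

*Proof.* Put $\rho=|x''|$, so that $\rho^2=d+O(\sqrt d)$. The cap is (4) in $\mathbb R^N$, with $a''$ in place of $a$ and

$$\delta=\big(\delta_t(\rho^2+|z'|^2)-\Delta|h'|^2\big)/\rho^2.$$

It is null if $\delta\le0$. Since $(\log r)^2/d\to0$,

$$d(\delta/\Delta-1)=2\log r+2t+|z'|^2-(1+o(1))|h'|^2+o(1).\tag{6}$$

In particular, $\delta\le(1+o(1))\Delta$ and $1-\delta\ge(1-o(1))(1-\Delta)$. Also, because $(\log r)/r\to0$,

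$$\frac{ry}{\sqrt\Delta}=h''+\frac r{2\sqrt\Delta}\log\Big(1+\frac{d(\Delta-\delta)}{r^2}\Big)=h''+o(1)(1+|h'|^2).\tag{7}$$

Insert (4) and (6) into (2), using $m\Delta^{(N-1)/2}=\Delta^{-(k+1)/2}$. This gives

$$m\sigma_a\le C\Delta^{-(k+1)/2}\exp\big(-|h'|^2/3-r^2y^2/(3\Delta)\big),$$

and (7) yields the first claim.

For bounded $h$, the same formulas give $c\sqrt N\sim r$, $s^2\sim\Delta$, and

$$s^{N-1}\sim\Delta^{(N-1)/2}\,r\,e^{t+|z'|^2/2-|h|^2/2}.$$

So (2) gives $m\sigma_a\sim e^t\phi_\Delta(z-b(a))/\phi_1(z')$. For large $h$, the first claim controls the error. ∎

We will average these errors using

$$\sup_b\ \mathbb E\big[\Delta^{-(k+1)/2}e^{-|Z-b|/(2\sqrt\Delta)}\big]\le C.\tag{8}$$

This is immediate for $\Delta\ge1/2$. Otherwise it holds because $Z$ has a uniformly bounded density.

**Lemma 4.** *(a) Every codebook satisfies $\mathbb P(T\le t)\le Ce^t$ for $t\le0$.*

*(b) The random codebook of Algorithm 1 satisfies $\mathbb P(T>t)\le C_\varepsilon e^{-t/2}$ for $0\le t\le t_0:=\sqrt r\,(1+\log(1/\Delta))$.*

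*Proof.* We use (2) and (4) in $\mathbb R^d$, with $\delta=\delta_t$.

(a) Here $1-\delta\ge(1-\Delta)/2$. Given $|X|$, one cap has measure at most

$$\frac Cr\,\delta^{(d-1)/2}\exp\Big(-\frac{(d-1)(1-\delta)}{2\delta}y^2\Big).$$

By (5), $y$ has density at most $C\sqrt d$. So the exponential has mean at most $C\sqrt\delta$ when $\delta\le1/2$, and trivially so otherwise. A union bound gives $Cm\delta^{d/2}/r=Ce^t$.

(b) In this range $\Delta\le\delta\le2\sqrt\Delta$, and therefore

$$\frac{\delta-\Delta}{1-\Delta}\le\frac{2\delta(\log r+t_0)}{r^2}=o(\sqrt\delta/r).$$

Consider a particle $\sqrt{1-\Delta}\,G$ with $|\log(|G|/|X|)|\le\sqrt{\delta/d}$. It has $|y|\le2\sqrt\delta/r$, so its cap has measure at least $\delta^{(d-1)/2}/(Cr)$.

Given $X$, this condition on $|G|$ has probability at least $\sqrt\delta\,e^{-dI(U)}/C$. To see this, integrate (5) over the half of the window that points toward zero.

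By rotation invariance, one particle of Algorithm 1 therefore has $T_a(X)\le t$ with conditional probability $p$, where $mp\ge\varepsilon e^{t-dI(U)}/C$. Finally, $\mathbb P(T>t\mid X)\le e^{-mp}\le(mp)^{-1/2}$, and $\mathbb Ee^{dI(U)/2}\le C$ by (5). ∎

### A.3 Proof of Theorem 1

**Lower bound.** Take any sequence of codebooks and write $b_j=b(a_j)$. For use in Theorem 2, we allow any fixed $k$ and measurable perturbations $f_j:\mathbb R^{k+1}\to[-1,1]$. Put $g(z)=\phi_1(z')\phi_v(z'')$ and

$$S^f=\min_j\{T_{a_j}(X)-f_j(Z)\}+\log\phi_v(Z''),\qquad W^f=\frac1m\sum_je^{f_j(Z)}\frac{\phi_\Delta(Z-b_j)}{g(Z)}.$$

Write $S$ and $W$ when $f=0$. By Lemma 4(a) and (5), the negative part of $S^f$ has bounded moments of every order.

*Step 1: reduction to $S$.* Apply $e^x\ge1+x$ in (3). We have $|X|^2/d\to1$ in $L^2$ and $\mathbb EZ''^2=(1-\Delta)/2+o(1)$. So for each fixed $M$,

$$\frac{J(a)-F(v)}{2\Delta}\ge\gamma+\mathbb E[S\wedge M]-o(1).\tag{9}$$

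*Step 2: the mean of $W$.* On $B_K$, the density of $Z$ is $(1+o(1))\phi_1(z')\phi_{(1-\Delta)/2}(z'')$. A Gaussian integral gives

$$\mathbb E[W;Z\in B_K]\le\frac{1+o(1)}m\sum_j\exp\Big(-\frac{(3\Delta-1)_+}{4\Delta^2}\,b_j''^2\Big)\le1+o(1),\tag{10}$$

where terms with infinite $b_j$ are omitted. Hence $W$ and $W^f\le eW$ are tight. Pass to a subsequence along which they converge in distribution to $W_\infty$ and $W^f_\infty$. Then $\mathbb EW_\infty\le1$.

*Step 3: covering.* Fix $t$ and condition on $Z\in B_K$. By Lemma 3 and (8), the event $S^f\le t$ is a union of caps of total measure $e^tW^f+o_p(1)$.

The caps with $|Z-b_j|>L\sqrt\Delta$ have expected total measure at most $Ce^{-L/2}$. The remaining caps satisfy Lemma 2 with $\tau=\frac23\sqrt{(1-\Delta)/\Delta}$. Letting $L\to\infty$ and then $K\to\infty$ gives

$$\liminf\mathbb P(S^f>t)\ge\mathbb E\exp(-e^tW^f_\infty)=\mathbb P(\log\mathcal E-\log W^f_\infty>t),$$

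where $\mathcal E$ is an independent standard exponential variable.

Integrate in $t$, using the uniform control of the lower tail. Since $\mathbb E\log\mathcal E=-\gamma$, monotone convergence gives

$$\lim_{M\to\infty}\liminf\mathbb E[S^f\wedge M]\ge-\gamma-\mathbb E\log W^f_\infty.\tag{11}$$

Combining (9), (11) and Jensen's inequality,

$$\liminf\frac{J(a)-F(v)}{2\Delta}\ge-\mathbb E\log W_\infty\ge0.\tag{12}$$

**Upper bound.** Take $k=0$ and run Algorithm 1. Then $b(a_1)$ has the law of $\eta rU$. Its smoothed density $\mathbb E\phi_\Delta(\cdot-b(a_1))$ converges uniformly to

$$q_\infty=(1-\varepsilon)\phi_{v_0}+\varepsilon\phi_{(1+\Delta_0)/2},\qquad v_0=\lim v.$$

For $\Delta_0>0$ this follows from weak convergence of $b(a_1)$. For $\Delta_0=0$ it follows from the uniform convergence of densities noted after (5).

The particles are independent and rotation invariant. Lemma 3 and (8) therefore give

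$$\mathbb P(T>t\mid X)=\exp(-e^tq_\infty(Z))+o_p(1).$$

Thus $T\Rightarrow\log\mathcal E-\log q_\infty(Z_\infty)$, where $Z_\infty\sim\mathcal N(0,(1-\Delta_0)/2)$.

By Lemma 4, $\bar T=T\wedge t_0$ has uniformly exponential tails. Replacing $T$ by $\bar T$ in (3) lowers the expectation by at most

$$\mathbb E\big[(|X-a_1|^2-\Delta|X|^2)_+;\ T>t_0\big]\le C_\varepsilon r^2e^{-t_0/4}=o(\Delta).$$

Here we used Cauchy–Schwarz and the fact that $(1-\Delta)|X|^2-2\langle X,a_1\rangle+|a_1|^2$ has $L^2$ norm $O(r^2)$.

Now expand the exponential in (3). Its quadratic remainder contributes $O(\Delta(\log r)^2/d)=o(\Delta)$, so

$$\mathbb EJ(a)/\Delta=d+2\log r-2\gamma-2\,\mathbb E\log q_\infty(Z_\infty)+o(1).$$

For $\varepsilon=1$, this equals $F(\frac{1+\Delta}2)/\Delta+o(1)$. For $\varepsilon<1$, the inequality $q_\infty\ge(1-\varepsilon)\phi_{v_0}$ gives the stated bound. Since $\varepsilon$ is arbitrary, $J_{m,d}\le F(v)+o(\Delta)$. ∎

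### A.4 Proof of Theorem 2

For an efficient sequence, (12) gives $\mathbb E\log W_\infty\ge0$. Since $\mathbb EW_\infty\le1$, the nonnegative variable $W_\infty-1-\log W_\infty$ vanishes. This holds for every subsequential limit, so $W\to1$ in probability.

Put

$$q(z)=\frac1m\sum_j\phi_\Delta(z-b_j),\qquad\pi_j(z)=\frac{\phi_\Delta(z-b_j)}{mq(z)}.$$

We first show that

$$\mathbb E\sum_j\big|\mathbb P(j^*=j\mid Z)-\pi_j(Z)\big|\to0.\tag{13}$$

Take $|f_j|\le\kappa\le1$. The definition of $S^f$ gives $f_{j^*}(Z)\le S\wedge(M+1)-S^f\wedge M$. By (9) and efficiency, $\limsup\mathbb E[S\wedge(M+1)]\le-\gamma$. Also $W^f=W\sum_j\pi_j(Z)e^{f_j(Z)}$. Along subsequences where the limits exist, (11) now gives

$$\lim\mathbb Ef_{j^*}(Z)\le\mathbb E\log W^f_\infty\le\mathbb EW_\infty^f-1\le\lim\mathbb E\sum_j\pi_j(Z)f_j(Z)+\kappa^2.$$

Choose $f_j$ to be $\kappa$ times the sign of the $j$th difference in (13). The upper limit in (13) is then at most $\kappa$, and $\kappa$ is arbitrary.

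**Case 1: $\Delta_0\le1/3$.** The law of $Z$ is within $o(1)$ of $g$ in total variation. Since $q(Z)/g(Z)\to1$ in probability and $\int q\le1$, we have $\|q-g\|_1\to0$.

By (13), the joint density of $(Z,j^*)$ is then within $o(1)$ of $\phi_\Delta(z-b_j)/m$ in $L^1$. So $(j^*,(Z-b_{j^*})/\sqrt\Delta)$ is within $o(1)$ of $\mathrm{Unif}\otimes\mathcal N(0,I_{k+1})$. This proves claim 3. Dividing characteristic functions in the last coordinate gives

$$b''_{j^*}\Rightarrow\mathcal N\big(0,(1-\Delta_0)/2-\Delta_0\big).$$

**Case 2: $\Delta_0>1/3$.** Since $W\to1$, inequality (10) with $K$ large forces the empirical law of the $b_j''$ to converge to the point mass at zero. Consequently,

$$\sup_z\frac1m\sum_j\big|\phi_\Delta(z-b_j)-\phi_\Delta(z'')\phi_\Delta(z'-a_j')\big|\to0.$$

Put $\tilde\pi_j=\phi_\Delta(Z'-a_j')/(m\phi_1(Z'))$. Since $v=\Delta$, $W\to1$ and $1/g(Z)=O_p(1)$, we obtain $\sum_j|\pi_j(Z)-\tilde\pi_j|\to0$ in probability. The convergence also holds in mean, because $\sum_j\pi_j=1=\mathbb E\sum_j\tilde\pi_j$.

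With (13), this proves claim 3. In particular, $j^*$ is asymptotically uniform, so $b''_{j^*}\Rightarrow0$.

In both cases, claim 2 follows from claim 3 by dividing characteristic functions in $\Pi X=\Pi a_{j^*}+\Pi(X-a_{j^*})$. For claim 1, take $k=0$. Then $|a_{j^*}|-r=r(e^{b''_{j^*}/r}-1)=b''_{j^*}+o_p(1)$. ∎

### A.5 Proof of Remark 1

Choose $\beta<1/2$ with $\beta^2e^{1-\beta^2}>\Delta_0$, and choose $\lambda\in(2\beta,1)$. Suppose that all $|a_j|\ge\lambda r$.

By (2) and a union bound, at least half of all directions have cosine at most $\sqrt{1-\Delta}$ with every $a_j$. For $x$ in such a direction with $|x|\le\beta\sqrt d$,

$$|x-a_j|^2-|x|^2\ge|a_j|(|a_j|-2\beta r)\ge1.$$

By (5), adding the origin to the codebook therefore gains at least $(\beta^2e^{1-\beta^2})^{d/2+o(d)}$.

The costs of deleting single centroids sum to the mean gap between the two smallest squared distances. This is $O(d)$, since Theorem 2 supplies two centroids of norm at most $2r$. So some deletion costs $O(d/m)=\Delta_0^{d/2+o(d)}$. A deletion can only increase the gain from adding the origin. Moving that centroid to the origin thus lowers $J$, a contradiction. ∎

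### A.6 Proof of Proposition 1 and Theorem 3

Condition on the data. By the uniform law of large numbers, almost surely $\hat\theta\to\theta_0$, the empirical Hessian converges uniformly, and eventually $\mathcal L(\theta)-\mathcal L(\hat\theta)\ge|\theta-\hat\theta|^2/C$ on $\Theta$. Put

$$M_n=\sqrt n\,\sup_\theta\big(|\nabla(\mathcal L_w-\mathcal L)|+\|\nabla^2(\mathcal L_w-\mathcal L)\|\big).$$

The first two derivatives of the loss form bounded classes that are Lipschitz in $\theta$. The maximal inequality for classes with finite uniform entropy integral (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $\mathbb E_wM_n^4\le C$.

Define $V_n(a)=n[\mathcal L_w(\hat\theta+H^{-1/2}a/\sqrt n)-\mathcal L_w(\hat\theta)]$. Then

$$|a|^2/C-CM_n|a|\le V_n(a)\le C|a|^2+CM_n|a|.\tag{14}$$

Uniformly on bounded sets, Taylor expansion gives $V_n(a)=|a|^2/2-\langle a,X_n\rangle+o_p(1)$. Here $X_n=-\sqrt nH^{-1/2}\nabla\mathcal L_w(\hat\theta)\Rightarrow\mathcal N(0,I_d)$ by Lindeberg's theorem.

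Pass to a subsequence along which each rescaled centroid converges or tends to infinity. Let $A$ be the set of finite limits. If $A$ were empty, (14) would force $\mathbb E_w\min_jV_n(a_j)\to\infty$, although placing all centroids at $\hat\theta$ gives zero. So $A$ is nonempty.

By (14), the escaping centroids are asymptotically irrelevant and the minimum is uniformly integrable. Its expectation therefore converges to $(J(A)-d)/2$. Comparison with an optimal codebook gives $J(A)\le J_{m,d}<J_{m-1,d}$. Hence $A$ has $m$ distinct points and is optimal. Ties have limiting probability zero, so the weights converge. This proves Proposition 1.

For Theorem 3, put $u=H^{-1/2}e/|H^{-1/2}e|$ and measure the contrast in units of $|H^{-1/2}e|/\sqrt n$. The estimation error converges to $\mathcal N(0,1)$, and the centroids have offsets $\langle u,a_j\rangle$ from the estimate.

Theorem 2 holds along every sequence of optimal codebooks and directions. So the two relevant quantiles of the offsets converge to $\pm\sqrt{1-\Delta_0}\,\Phi^{-1}(\frac{1+\alpha}2)$, uniformly over optimal codebooks and over $u$. By Proposition 1, the finite-sample quantiles have the same iterated limits.

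These limits are deterministic, so Slutsky's theorem gives the stated coverage for both intervals. When $\Delta_0<1$, the dilation cancels the factor $\sqrt{1-\Delta_0}$. ∎
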